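# Mixed-State Feedback Inside Diffusion Samplers: Sharp Error Exponents for Exact Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

HamiFormer corrects each clean estimate of a whole-window diffusion model with a physical scan and feeds the result back to the denoiser. Its error bound treats the denoiser's error as given, although the feedback changes that error. We analyze the closed loop for the exact denoiser of any law with sub-Gaussian error, on a uniform rectified-flow grid with $N$ steps.

Suppose each correction multiplies the error of the clean estimate by at most $b$, up to an additive defect. The worst-case error of Euler sampling, over all dimensions, is then bounded for $b<1/2$ and equals $N^{b-1/2+o(1)}$ for $b>1/2$. We determine the growth exponent for general conic sectors of corrections. For HamiFormer's scan with constant gate $g$ and local gain $1\le\Lambda<1/g$, this gives a horizon-uniform bound with a sharp exponent, under both Euler and Heun sampling. The exponent is always positive and equals $(\sqrt{1+g}-1)/2$ at $\Lambda=1$.

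The matching examples depend on $N$ and use step-dependent maps. A separate example shows that Euler sampling diverges with positive probability for one fixed law and the exact flow of a harmonic oscillator. For fixed affine dynamics, a two-sided scan limits the growth under Euler sampling to $O(\sqrt{\log N})$.

## 1 Introduction

Many diffusion samplers alter the clean estimate before each step, for instance by clipping it or imposing measurements on it (Saharia et al., 2022; Wang et al., 2023). HamiFormer (Huang et al., 2026) alters it with physics. A scan over the prediction window blends each denoised state with the Hamiltonian prediction from the preceding blend. This *soft reset* is meant to keep autoregressive errors from accumulating.

Proposition 1 of Huang et al. bounds the error of one scan in terms of the error of the diffusion candidate. Inside the sampler, that candidate is computed from the results of earlier scans. A guarantee for the final trajectory must therefore control a feedback loop through the denoiser, which has no uniform Lipschitz bound when the data law is arbitrary.

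We determine the worst-case behavior of this loop. Soft resets do remove the dependence on the physical horizon, but error growth returns along the denoising axis as a power of the number of steps. A forward scan can rotate an error without enlarging it. If the learned law lies on an outward spiral, the denoiser turns that rotation into growth.

Our results assume an exact denoiser of a law with sub-Gaussian error:

- We find the sharp growth exponent of corrected Euler sampling for conic sectors of corrections. The upper bound is dimension-free and allows discontinuous, stateful corrections (Theorem 1).
- We bound the complete dual-expert sampler uniformly in the window length, provided the largest gate times the local gain is below one. For constant gates the exponent is sharp (Theorem 2).
- We show that exact, energy-conserving physics can make Euler sampling diverge (Theorem 3). For laws with a Gaussian lower density bound and gates bounded away from zero, many steps instead erase the diffusion expert (Proposition 4).
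- We show that a two-sided scan with fixed affine dynamics removes the polynomial growth under Euler sampling (Theorem 5).

## 2 Related Work

**Denoisers as projections.** Permenter and Yuan (2024) interpret denoising as approximate projection. The closest analysis to ours is that of Leong and Traonmilin (2025), who alternate a denoiser with a linear data correction. Assuming that the denoisers approach a projection along the iterates, they prove recovery when a restricted isometry constant times a restricted Lipschitz constant is below one. The latter is at most two for metric projections, so the sufficiency of a gain below one half is familiar. In our setting, this factor-two argument gives $N^{2b-1}$ above the threshold. It gives exponent $1$ for a soft reset with $\Lambda=1$, whereas the sharp exponent is below $0.21$.

**Plug-and-play methods and sampler stability.** Posterior-mean denoisers have a proximal interpretation (Gribonval, 2011). Xu et al. (2020) use it to prove convergence of plug-and-play iterations, and Hurault (2026) treats annealed noise levels. Theorem 5 adapts the descent argument of this literature. A forward scan is not a gradient map, so that argument does not cover it. Brosse and Dalalyan (2026) study local discretization error and its amplification for the uncorrected sampler.

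**Sector conditions.** Conic sectors and Popov-type Lyapunov functions come from absolute stability theory (Zames, 1966), whose methods Lessard et al. (2016) applied to optimization algorithms. We use such a function with a noise-dependent potential and construct laws that match its growth rate.

## 3 Corrected Diffusion Sampling

### 3.1 States, time axes, and the diffusion expert

A window $x=(x^{(1)},\dots,x^{(L)})$ lies in $\mathbb R^M$. We use $\langle x,y\rangle=M^{-1}\sum_i x_iy_i$, so $\|\cdot\|$ is the root-mean-square norm. The corresponding norm of one frame is $|\cdot|$. The true window is $Z$, and its initial state $Z^{(0)}$ is known.

The diffusion expert represents a law $\mu$. We call $\mu$ **$\delta$-accurate** if

$$\int \exp\big(M\|x-Z\|^2/\delta^2\big)\,d\mu(x)\le e^M. \tag{1}$$

This holds for every law supported within distance $\delta$ of $Z$. It also holds for Gaussians with covariance at most $\delta^2I/4$ and mean within $\delta/2$ of $Z$. The denoiser is

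$$D(X,\tau)=\mathbb E[x\mid \tau x+(1-\tau)\xi=X],\qquad x\sim\mu,\quad \xi\sim\mathcal N(0,I).$$

Sampling starts at $X_0=\xi$ and uses the rectified-flow (RF) times $\tau_j=j/N$ (Liu et al., 2023). A *corrector* replaces $m_j=D(X_j,\tau_j)$ by $c_j$. The Euler update is

$$X_{j+1}=X_j+\frac{c_j-X_j}{N-j}. \tag{2}$$

HamiFormer uses Heun updates followed by one Euler step. A Heun update computes a second pair $(m'_j,c'_j)$ at the Euler predictor and averages the two velocities. This amounts to replacing $c_j$ in (2) by

$$\bar c_j=(1-\varpi_j)c_j+\varpi_jc'_j,\qquad \varpi_j=\frac{N-j}{2(N-j-1)}\in(\tfrac12,1].$$

We take HamiFormer's denominator floor to be at most $1/N$, as in its deployed sampler, so the floor is inactive.

### 3.2 Correctors and mixed-state feedback

A corrector lies in the **sector $(a,b)$ with defect $\eta$** if every evaluation satisfies

$$\|(c-Z)-a(m-Z)\|\le b\|m-Z\|+\eta. \tag{3}$$

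It may otherwise depend arbitrarily on the history. If a network is within $\delta'$ of $D$ at the visited points, its error can be absorbed by adding $(a+b)\delta'$ to $\eta$.

Mixed-state feedback is the corrector

$$c^{(k)}=G_kF_k(c^{(k-1)})+(I-G_k)m^{(k)},\qquad c^{(0)}=Z^{(0)}. \tag{4}$$

Here $G_k$ is a diagonal gate and $F_k$ is the local expert, including its residual. The local expert has **gain $\Lambda$ and defect $\varepsilon$** if, for all $z$,

$$|F_k(z)-Z^{(k)}|\le\Lambda|z-Z^{(k-1)}|+\varepsilon_k,\qquad L^{-1}\textstyle\sum_k\varepsilon_k^2\le\varepsilon^2. \tag{5}$$

Jumps at collisions or tree boundaries are allowed and are charged to $\varepsilon_k$. Unless stated otherwise, $F_k$ may change between evaluations, as HamiFormer's anchored affine maps do.

### 3.3 Theoretical properties

For $a\ge0$ and $b>0$, define

$$\kappa(a,b)=\begin{cases}\sqrt{b^2+a(1-a)}-\frac12,& a\le\frac12,\\[3pt] \frac12\sqrt{1+\dfrac{b^2}{a(1-a)}}-\frac12,& a>\frac12\ \text{and}\ (2a-1)(2a+2b-1)\le1,\\[6pt] a+b-1,&\text{otherwise.}\end{cases} \tag{6}$$

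**Theorem 1 (Sharp sector exponent).** Let $\kappa=\kappa(a,b)$.

(i) Assume (1) and (3), and put $S=\delta+\delta\|\xi\|+\eta$. For every $\xi$, Euler sampling satisfies

$$\|X_N-Z\|\le C_{a,b}\,S\cdot\begin{cases}(1+\delta N)^\kappa,&\kappa>0,\\ \log(2+\delta N),&\kappa=0,\\ 1,&\kappa<0.\end{cases}$$

If $a>1/2$, the same bound holds for Heun sampling.

(ii) Fix $0<\kappa'<\kappa$ and $\delta=\eta>0$. For every large $N$, there are a dimension $M$, a finitely supported $\delta$-accurate law, and step-dependent affine correctors obeying (3), for which the Euler error is at least $N^{\kappa'}$ with probability at least $0.99$.

Since $\mathbb E\|\xi\|^2=1$, the upper bound is dimension-free. For $a=0$ the exponent is $b-1/2$. Thus corrections that never increase the error by more than $\eta$ can produce an output error of $N^{1/2-o(1)}$.

**Theorem 2 (End-to-end error of soft resets).** Let $0<g<1$ and $1\le\Lambda<1/g$, and set

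$$\kappa_{g,\Lambda}=\begin{cases}\dfrac12\sqrt{\dfrac{1-g^2\Lambda^2}{1-g\Lambda^2}}-\dfrac12,&\Lambda+g\Lambda^2\le2,\\[10pt] \dfrac{g(\Lambda-1)}{1-g\Lambda},&\text{otherwise.}\end{cases}$$

(i) Assume (1), (5) and $G_k=gI$. For every window length, Euler and Heun sampling satisfy

$$\|X_N-Z\|\le C_{g,\Lambda}\,(\delta+\delta\|\xi\|+\varepsilon)\,(1+\delta N)^{\kappa_{g,\Lambda}}.$$

For an arbitrary router with gate entries in $[0,g]$, the bound holds with exponent $g(1+\Lambda)/(1-g\Lambda)$.

(ii) For $G_k=gI$ and $\varepsilon=\delta$, the exponent $\kappa_{g,\Lambda}$ is sharp for both samplers, in the sense of Theorem 1(ii). The local maps in the examples are step-dependent, affine and symplectic.

Divergence also occurs with a fixed law and exact, fixed physics.

**Theorem 3 (Divergence with exact physics).** Write a frame as a complex number, and let $F_k(z)=e^{-i\Delta}z$ be the exact flow of the harmonic oscillator that generates $Z$. Let $G_k=gI$ with $0<g<1$. Fix $\delta>0$ and

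$$0<\kappa'<\tfrac12\big(\sqrt{1+\min(g,3/4)}-1\big).$$

There are a window length, a $\delta$-accurate law whose support contains $Z$, and a set of initial noises of positive probability, on which the Euler error is at least $N^{\kappa'}$ for all large $N$. On that set the exact RF trajectory is also unbounded.

In this example no scan increases the window error. For $g\le3/4$, the exponents approach the upper bound $\kappa_{g,1}$.

**Proposition 4 (Collapse to autoregression).** Fix $L$ and a $\delta$-accurate law with density at least $C^{-1}e^{-C\|x\|^2}$. Let the maps $F_k$ be fixed across evaluations, with autoregressive rollout $Z_F$ from $Z^{(0)}$. Suppose that $|F_k(z)-Z_F^{(k)}|\le\Lambda|z-Z_F^{(k-1)}|$ for some finite $\Lambda$. For every router with gate entries in $[g_0,1]$, where $g_0>0$, and every $\xi$, the Euler output tends to $Z_F$ as $N\to\infty$.

**Theorem 5 (Two-sided feedback).** Assume (1). Let the maps $F_k$ be affine, fixed across evaluations, and satisfy (5) with any finite $\Lambda$. For $w>0$, replace (4) by

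$$c=\arg\min_x\Big\{\|x-m\|^2+\frac wL\sum_{k=1}^L|x^{(k)}-F_k(x^{(k-1)})|^2\Big\},\qquad x^{(0)}=Z^{(0)}. \tag{7}$$

Then Euler sampling satisfies

$$\|X_N-Z\|\le C_{w,\Lambda}\,(\delta+\delta\|\xi\|+\varepsilon)\sqrt{\log(2+\delta N)}.$$

Problem (7) is a classical linear smoothing problem, solved by one forward and one backward sweep (Rauch et al., 1965). All proofs are in Appendix A.

## 4 Conclusion

Under our assumptions, mixed-state feedback admits an end-to-end error bound that is uniform in the window length. Its worst-case cost is an explicit power of the number of denoising steps. With fixed affine dynamics and Euler sampling, a backward sweep reduces that cost to at most a square-root logarithm.

These results are consistent with the one-scan bound of Huang et al., and they do not predict the accuracy of their trained model at $N=20$. We have not determined the sharp exponent for variable routers, or for the fixed oscillator when $g>3/4$.

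# Supplementary Material

## A Proofs

Replacing $X$ by $X-\tau Z$ and translating all clean windows, we assume $Z=0$. In the upper bounds, $C$ depends only on the parameters displayed in the corresponding theorem.

### A.1 Noise coordinates and the denoiser potential

Put $\sigma=(1-\tau)/\tau$, $Y=X/\tau$, and

$$h_j=\frac N{(j+1)(N-j)}=\frac N{N+1}\Big(\frac1{j+1}+\frac1{N-j}\Big).$$

With $\bar c_j=c_j$ for an Euler step, both samplers read

$$Y_{j+1}=Y_j+h_j(\bar c_j-Y_j),\qquad 1-h_j=\sigma_{j+1}/\sigma_j\qquad(j\ge1). \tag{A.1}$$

The variable $W_j=Y_j-\sigma_j\xi$ satisfies the same recurrence, including at $j=0$ if we set $W_0=0$. The output is $W_N=c_{N-1}$. The sequence $h_j\in(0,1]$ is convex, and $\sum_jh_j^{3/2}\le C$.

Define

$$\phi_\sigma(y)=\frac{\sigma^2}M\log\int\exp\Big(\frac M{\sigma^2}\big(\langle y,x\rangle-\tfrac12\|x\|^2\big)\Big)d\mu(x).$$

Its gradient with respect to $\langle\cdot,\cdot\rangle$ is the posterior mean $m$ at $(y,\sigma)$.

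**Lemma A.1.** The function $\phi_\sigma$ is convex in $y$ and nonincreasing in $\sigma$. Moreover,

$$-\delta\|y\|-\tfrac12\delta^2\le\phi_\sigma(y)\le\langle y,m\rangle-\tfrac12\|m\|^2\le\tfrac12\|y\|^2, \tag{A.2}$$

$$\|m\|\le\delta+\frac{2\delta^2}{\delta^2+2\sigma^2}\|y\|. \tag{A.3}$$

*Proof.* The Gibbs variational formula gives

$$\phi_\sigma(y)=\max_{\mu'}\Big\{\mathbb E_{\mu'}\big[\langle y,x\rangle-\tfrac12\|x\|^2\big]-\frac{\sigma^2}M\mathrm{KL}(\mu'\Vert\mu)\Big\}, \tag{A.4}$$

and the maximizer is the posterior. Convexity, monotonicity and the upper bounds follow. For the lower bound take $\mu'=\mu$, noting that (1) implies $\mathbb E_\mu\|x\|^2\le\delta^2$.

The entropy inequality and (1) give $\mathrm{KL}(\mu'\Vert\mu)/M\ge\mathbb E_{\mu'}\|x\|^2/\delta^2-1$. Inserting this in (A.4) at the posterior and using the lower bound yields

$$(\tfrac12+\sigma^2/\delta^2)(\|m\|^2-\delta^2)\le\|y\|(\|m\|+\delta),$$

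which is (A.3). ∎

In particular, for every $\tau_*<1$, the smooth map $D$ has linear growth in $X$, uniformly for $\tau\in[0,\tau_*]$.

### A.2 The upper bound for Euler sampling

**High noise.** Let $\rho=a+b$. By (A.3), an evaluation at $\sigma\xi+W$ satisfies

$$\|c\|\le(1+\rho)S+\rho\min(2,\delta^2/\sigma^2)\|W\|.$$

This includes $\sigma=\infty$. Let $j_0$ be the first index with $\sigma_{j_0}<\sqrt{2\rho}\,\delta$. Evaluations at or above this noise threshold preserve the ball $\|W\|\le2(1+\rho)S$. Before step $j_0$, only the last Heun evaluation can be below the threshold, and its argument lies in that ball.

For both samplers, therefore,

$$\|Y_{j_0}\|\le CS,\qquad \sum_{j=j_0}^{N-2}h_j\le C+\log(1+\delta N), \tag{A.5}$$

where the second bound uses $h_j\le\log(\sigma_j/\sigma_{j+1})$. Any single later step multiplies $\|Y\|+S$ by at most $C$, so a bounded number of steps can be treated separately. In particular, it suffices to bound $Y_{N-1}$ when $j_0<N$.

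**Multipliers.** In the three cases of (6), respectively, choose

$$(\lambda,\nu)=\Big(\frac{\kappa+\frac12+a}{2(1+\kappa)},\ \frac{(1+2\kappa)(\frac12-a)}{2(1+\kappa)}\Big),\qquad(a,0),\qquad\Big(\frac{1+\kappa}{1+2\kappa},0\Big).$$

Put $Q=\kappa\lambda(1-\lambda)+\nu(\frac12-\lambda)$. We claim that

$$0<\lambda<1,\qquad\nu\ge0,\qquad2\kappa\lambda+\nu\ge0,\qquad\|c-(\lambda-\nu)m\|\le2\sqrt{(1+\kappa)Q}\,\|m\|+\eta. \tag{A.6}$$

- In the first case, $\lambda-\nu=a$ and $4(1+\kappa)Q=(\kappa+\frac12)^2-a(1-a)=b^2$. Also $2\kappa\lambda+\nu=[2(\kappa+\frac12)^2-a]/(2+2\kappa)$, which is nonnegative because $2a(1-a)\ge a$.
- In the second case, $a<1$, $\kappa>0$, and $4\kappa(1+\kappa)a(1-a)=b^2$.
- In the third case, $(2a-1)(1+2\kappa)>1$ forces $\kappa>0$ and $a>\lambda$. Then $2\sqrt{(1+\kappa)Q}=1+\kappa-\lambda=(a-\lambda)+b$, and the triangle inequality applies.

**Lyapunov inequality.** Let $V=\|y\|^2-2\lambda\phi_\sigma(y)$. By (A.2),

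$$(1-\lambda)\|y\|^2\le V\le(\|y\|+\delta)^2.$$

Write $u=y-\lambda m$ and $\bar\phi=\langle y,m\rangle-\frac12\|m\|^2\ge\phi_\sigma(y)$. Since $c-y=[c-(\lambda-\nu)m]-u-\nu m$, Young's inequality and (A.6) give

$$\begin{aligned}\langle u,c-y\rangle&\le\kappa\|u\|^2+Q\|m\|^2-\nu\langle u,m\rangle+\eta\|u\|\\&=\kappa\|y\|^2-(2\kappa\lambda+\nu)\bar\phi+\eta\|u\|\\&\le\kappa V-\nu\phi_\sigma(y)+\eta\|u\|.\end{aligned}$$

Convexity of $\phi_\sigma$ and its monotonicity in $\sigma$ imply

$$V_{j+1}\le V_j+2h_j\langle u_j,c_j-Y_j\rangle+h_j^2\|c_j-Y_j\|^2.$$

Set $R_j^2=V_j+S^2$. By Lemma A.1, $\|u_j\|$ and $\|c_j-Y_j\|$ are at most $CR_j$, and $-\phi_{\sigma_j}(Y_j)\le CSR_j$. Using $\sqrt{1+s}\le1+s/2$, we obtain

$$R_{j+1}\le(1+\kappa h_j+Ce_j)R_j+Ch_jS,\qquad\textstyle\sum_je_j\le C, \tag{A.7}$$

with $e_j=h_j^2$. As $\kappa>-1/2$, the terms $e_j$ cost only a constant factor. With $T=\sum_{j=j_0}^{N-2}h_j$, the recurrence gives the bounds $CSe^{\kappa T}$, $CS(1+T)$ and $CS$ for positive, zero and negative $\kappa$. Together with (A.5), this proves Theorem 1(i) for Euler sampling. ∎

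### A.3 The upper bound for Heun sampling

Here $a>1/2$, so $\nu=0$ and $\kappa>0$. The two denoiser outputs within a step need not be close. We therefore replace $\phi_\sigma$ by a running average of its tangent functions.

Fix a small constant $h_*$. The steps with $h_j>h_*$ form an initial and a final segment of bounded length. It suffices to consider the remaining consecutive steps with $j\ge j_0$.

By Lemma A.1, the tangent to $\phi_\sigma$ at a point $y$ has the form $x\mapsto\langle x,m\rangle-n/2$, with $\|m\|^2\le n\le C(\|y\|+S)^2$. Combine the two tangents of step $j$ with the Heun weights. Call the result $\ell_j$, with coefficients $(\bar m,\bar n)$. The predictor is within $Ch_j(\|Y_j\|+S)$ of $Y_j$, so convexity and monotonicity give

$$\ell_j\le\phi_{\sigma_{j+1}},\qquad\ell_j(Y_j)\ge\phi_{\sigma_j}(Y_j)-Ch_j(\|Y_j\|+S)^2. \tag{A.8}$$

By (A.6) and Jensen's inequality, $\|\bar c-\lambda\bar m\|\le2\sqrt{(1+\kappa)Q\bar n}+\eta$.

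Start $\tilde\ell$ at the tangent of the first state under consideration, and set

$$\tilde\ell_{j+1}=(1-\alpha_j)\tilde\ell_j+\alpha_j\ell_j,\qquad\alpha_j=\sqrt{h_j}.$$

Then $\tilde\ell_j\le\phi_{\sigma_j}$, and its coefficients satisfy $\|\tilde m\|^2\le\tilde n$. Redefine $u=Y_j-\lambda\tilde m$ and

$$V_j=\|Y_j\|^2-2\lambda\tilde\ell_j(Y_j)\ge\|u\|^2+\lambda(1-\lambda)\tilde n,\qquad R_j^2=V_j+S^2.$$

All vectors in step $j$ are $O(R_j)$, and $\bar n,\tilde n=O(R_j^2)$. By (A.8), $(\ell_j-\tilde\ell_j)(Y_{j+1})\ge-Ch_jR_j^2$. Hence

$$V_{j+1}\le V_j+2h_j\langle u,\bar c-Y_j\rangle+Ch_j^{3/2}R_j^2.$$

Since $\bar c-Y_j=(\bar c-\lambda\bar m)+\lambda(\bar m-\tilde m)-u$, Young's inequality gives

$$\langle u,\bar c-Y_j\rangle\le\kappa V_j+\eta\|u\|+T_j,\qquad T_j=Q(\bar n-\tilde n)+\lambda\langle u,\bar m-\tilde m\rangle.$$

The extra term nearly telescopes. Indeed, $\Theta_j=Q\tilde n-\frac12\|u\|^2$ satisfies

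$$\Theta_{j+1}-\Theta_j=\alpha_jT_j+O(h_jR_j^2).$$

Put $\hat R_j^2=R_j^2-2\alpha_j\Theta_j=(1+O(\alpha_j))R_j^2$. For small $h_*$ this is comparable to $R_j^2$, also at the terminal index, because $h_{j+1}\le2h_j$. The preceding estimates show that $\hat R_j$ obeys (A.7) with $e_j=h_j^{3/2}+|\alpha_{j+1}-\alpha_j|$. These errors have bounded sum, since $\alpha_j\le1$ first decreases and then increases. This completes Theorem 1(i). ∎

### A.4 Sharpness of the sector exponent

**A self-similar profile.** For $\gamma>0$ and $\zeta\in(\frac12,1]$, put $\theta=1/\zeta-1\in[0,1)$ and $\omega^2=\theta\gamma(1+\gamma)$. Let $e(t)$ be a smooth curve of unit vectors in a Hilbert space, with $\langle e(s),e(t)\rangle=r(t-s)$ and $r''(0)=-\omega^2$. Define

$$y(t)=e^{\gamma t}e(t),\qquad c(t)=y(t)+y'(t),\qquad x(t)=e^{\gamma t}\,\frac{(1+\gamma)e(t)-e'(t)}{\gamma+\zeta}.$$

Using $e\perp e'$ and $\|e'\|=\omega$, we compute

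$$\frac{\|c-ax\|^2}{\|x\|^2}=B(\gamma,\zeta):=(\gamma+\zeta)^2-2a\big((1+2\gamma)\zeta-\gamma\big)+a^2, \tag{A.9}$$

$$f(t):=\langle y(0),x(t)\rangle-\tfrac12\|x(t)\|^2=\frac{1+\gamma}{\gamma+\zeta}\Big[e^{\gamma t}\Big(r(t)-\frac{r'(t)}{1+\gamma}\Big)-\frac{1+\theta}2e^{2\gamma t}\Big]. \tag{A.10}$$

We compare the bracket with

$$H(s)=e^s(1+\theta s)-\tfrac{1+\theta}2e^{2s}.$$

The function $e^{-s}H'(s)$ is concave and vanishes at $0$ with slope $-1$. Also $H(-\infty)=0<H(0)=(1-\theta)/2$. Thus $H$ has its unique global maximum at $0$, and $H''(0)=-1$.

Take the positive-definite kernel $r(t)=e^{-\omega^2t^2/2}$, for which $r-r'/(1+\gamma)=(1+\theta\gamma t)r$. The bracket in (A.10) is at most $H(\gamma t)$ when $1+\theta\gamma t\ge0$, and is negative otherwise. Consequently

$$f(0)>0,\qquad\sup_{|t|\ge t'}f(t)<f(0)\quad\text{for every }t'>0. \tag{A.11}$$

In the three cases of (6), take $\zeta=\frac12$, $\zeta=a(1+2\kappa)-\kappa$ and $\zeta=1$, respectively. The middle value lies in $(\frac12,1]$, because its case condition is equivalent to $(2a-1)(1+2\kappa)\le1$. Substitution gives $B(\kappa,\zeta)=b^2$. The respective values of $\partial_\gamma B$ are $1+2\kappa$, $4a(1+\kappa-\zeta)$ and $2b$, all positive.

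We can therefore fix $\gamma\in(\kappa',\kappa)$ and $\zeta\in(\frac12,1]$ with $B(\gamma,\zeta)<b^2$. We also multiply all three curves by a small constant $r_0$, chosen independently of $N$.

**A reference run.** Fix $\tau_*\in[\frac12,1)$ close to one and a large integer $J$. Set

$$i_0=\lceil\tau_*N\rceil,\qquad i_1=N-J,\qquad t_j=\sum_{i_0\le i<j}h_i.$$

For $i_0\le j\le i_1$ we have $1/(N-j)\le h_j\le2/J$. Hence $A:=e^{\gamma t_{i_1}}\ge N^\gamma/C$. Constants in this subsection may depend on all fixed parameters, but not on $N$.

The *atoms* are the points $x(t_j)$, $i_0\le j\le i_1$. For $\beta\in[\delta^{-2},2\delta^{-2}]$, the *value* of an atom $x$ at $(W,\sigma)$ is

$$\langle W,x\rangle-(\tfrac12+\beta\sigma^2)\|x\|^2.$$

In the reference run, $m_j$ is an atom of largest value at $(W_j,\sigma_j)$, and $m_0=x(0)$. We prescribe $c_j$ in three phases.

1. For $j<i_0$, take $c_j=y(0)$, so that $W_{i_0}=y(0)$. Comparison with the atom $x(0)$ gives $\|m_j\|\le\|x(0)\|+2\|y(0)\|=O(r_0)$.

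2. For $i_0\le j<i_1$, take $c_j=y(t_j)+[y(t_{j+1})-y(t_j)]/h_j$, so that $W_j=y(t_j)$. The value of $x(t_j+t)$ is $e^{2\gamma t_j}[f(t)-\beta\sigma_j^2\|x(t)\|^2]$. By (A.11), the selected offset $t$ tends to zero uniformly as $\tau_*\to1$. Also $c_j=c(t_j)+O(h_je^{\gamma t_j})$. For suitable $\tau_*$ and $J$, (A.9) gives $\|c_j-am_j\|<b\|m_j\|$.

3. For $j\ge i_1$, take $c_j=(a+b)m_j$.

Let $s_j$ be the largest value at step $j$. Then $s_{i_1}\ge A^2/C$. Since $\kappa>0$ implies $a+b>1/2$, for large $N$ the third phase satisfies

$$s_{j+1}\ge(1-h_j)s_j+h_j\big(a+b-\tfrac12-\beta\sigma_j^2\big)\|m_j\|^2\ge s_j/4\qquad(j\le N-2).$$

All states have norm at most $CA$. Therefore $\|m_{N-1}\|\ge s_{N-1}/\|W_{N-1}\|\ge A/C$, and the output has norm at least $N^\gamma/C$.

The possible reference states form a finite set independent of $\beta$, and the atoms have distinct norms. We may thus choose $\beta$ so that no ties occur. Finally, for $j\ge i_0$, add to $c_j$ a multiple of one new orthogonal direction so that

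$$\|c_j-am_j\|=b\|m_j\|. \tag{A.12}$$

This changes no values and does not reduce the output norm.

**Realization.** The vectors used span a finite-dimensional space $E$. Identify $E$ isometrically with the frame space, and identify each vector with the constant window of length $L$. Give each atom $x$ probability proportional to $e^{-M\beta\|x\|^2}$. The integral in (1) is at most $Ne^{M\|x(0)\|^2/\delta^2}$. It is at most $e^M$ if $\|x(0)\|\le\delta/2$ and $L$ is large.

For $j<i_0$, use the corrector $m\mapsto am+c_j-am_j$, whose defect is at most $\delta$ for small $r_0$. For $j\ge i_0$, (A.12) provides an orthogonal map $U_j$ with $c_j=(aI+bU_j)m_j$. Apply $aI+bU_j$ to every frame.

At $\sigma\xi+W$, the posterior weight of $x$ is proportional to

$$\exp\big(M\sigma^{-2}[\text{value of }x+\sigma\langle\xi,x\rangle]\big).$$

Keep $N$ fixed and let $L\to\infty$. Each $\langle\xi,x\rangle$ has variance $\|x\|^2/M\to0$. The maximizers are strict, and the correctors are Lipschitz uniformly in $L$. By induction on $j$, the distance between the actual and reference $W_j$ tends to zero in probability. Since $\gamma>\kappa'$, Theorem 1(ii) follows. ∎

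### A.5 Soft resets

*Proof of Theorem 2(i).* Set $a=(1-g)/(1-g^2\Lambda^2)>1/2$ and $b=g\Lambda a$. Then

$$\|c-(1-g)m\|^2-g^2\Lambda^2\|c\|^2=(1-g^2\Lambda^2)\big(\|c-am\|^2-b^2\|m\|^2\big). \tag{A.13}$$

By (4) and (5), $\|c-(1-g)m\|\le g\Lambda\|c\|+g\varepsilon$. Moving $m$ by at most $g\varepsilon/(1-g)$ makes the left side of (A.13) nonpositive. Hence (3) holds with $\eta=g\varepsilon/(1-g\Lambda)$. Diffusion-only evaluations, where $c=m$, also satisfy (3), because $\Lambda\ge1$.

The second case condition in (6) reads $1/a+1/(a+b)\ge2$, which is $\Lambda+g\Lambda^2\le2$. Substitution gives $\kappa(a,b)=\kappa_{g,\Lambda}$, and Theorem 1(i) applies.

For gate entries in $[0,g]$, we have $\|c-m\|\le g(\Lambda\|c\|+\varepsilon+\|m\|)$. Thus (3) holds with $a=1$, $b=g(1+\Lambda)/(1-g\Lambda)$ and the same $\eta$. Finally, $\kappa(1,b)=b$. ∎

*Proof of Theorem 2(ii).* Use the reference run of Section A.4 with the constant-gate sector. In the first two phases, take $c'_j=c_j$ for Heun sampling. Its states then agree with the Euler states, and $m'_j=m_{j+1}$. The strict sector inequality of the second phase also holds for $m_{j+1}$, after increasing $\tau_*$ and $J$.

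Replace the third phase by $c_j=c'_j=x^\sharp:=x(t_{i_1})$. Every other atom has parameter at most $t_{i_1}-1/(J+1)$, and in this phase $\sigma_j\le J/(N-J)\to0$. For large $N$, the atom $x^\sharp$ is therefore the strict maximizer both at $y(t_{i_1})$, by (A.11), and at $x^\sharp$ itself. It is then the strict maximizer on the segment between them, which contains all later states and predictors. Thus $c=m=x^\sharp$ throughout this phase, which satisfies the sector condition. The output has norm at least $N^\gamma/C$.

Enforce (A.12) as before at each evaluation after the first phase. Use $E\times E$ as the frame space, with all reference vectors in the position block. By (A.13), each such reference pair $(m,c)$ admits an orthogonal map $O$ with $g\Lambda Oc=c-(1-g)m$. At that evaluation take

$$F_k=\operatorname{diag}(\Lambda O,\Lambda^{-1}O),$$

which is symplectic and has norm $\Lambda$. In the first phase, take the translation $F_k(z)=z+(1-g)(c-m)/g$. Its defect is at most $\delta$ for small $r_0$.

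In both cases, the scan of the constant window $m$ converges geometrically in $k$ to $c$. The scans are Lipschitz uniformly in $L$, because $g\Lambda<1$. The realization argument of Section A.4 now applies. ∎

### A.6 Divergence for the harmonic oscillator

**The spiral.** Choose $g'<\min(g,3/4)$ so that, with $q=\sqrt{1+g'}$, we have $\gamma=(q-1)/2>\kappa'$. Use the profile of Section A.4 with $\zeta=1/q-\gamma$ and $e(t)=e^{i\omega t}\in\mathbb C$. Put $p=\gamma+i\omega$ and $\chi=\omega/(1+\gamma)$. Since $1<q<\sqrt7/2$,

$$\theta=\frac{(q-1)(q+2)}{(2-q)(q+1)}<0.69,\qquad\frac\gamma\omega=\sqrt{\frac{2-q}{2+q}}>0.45,\qquad\chi=\sqrt{\theta\,\frac{q-1}{q+1}}<0.31.$$

With $s=\omega t$, the bracket in (A.10) is $e^{\gamma t}(\cos s+\chi\sin s)-\frac{1+\theta}2e^{2\gamma t}$. There are three ranges.

- For $s\ge-\pi/2$, we have $\cos s+\chi\sin s\le1+\chi s=1+\theta\gamma t$, so the bracket is at most $H(\gamma t)$.
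- For $-4.4\le s\le-\pi/2$, we have $\cos s+\chi\sin s\le0$, so the bracket is negative.
- For $s\le-4.4$, the bracket is at most $1.05e^{-1.98}<0.15<H(0)$.

Divide the profile by the complex number $x(0)$. The point $y_*=y(0)/x(0)$ then has $1$ as its unique nearest point on

$$\Sigma=\{e^{pt}:t\in\mathbb R\}\cup\{0\},$$

and the minimum is nondegenerate. The first- and second-order conditions give $y_*=1+iu_*p$, with $u_*$ real and $1-u_*\omega>0$. Let

$$\Gamma=c(0)/x(0)=(1+p)y_*.$$

Its argument is $2\arctan\chi\in(0,\pi/2)$. By (A.9), it lies on the circle with diameter $[\frac{1-g'}{1+g'},1]$. Hence it lies strictly inside the corresponding circle for $g$.

**The law.** On errors, the scan is a complex-linear map $T_L$ of $\mathbb C^L$. It multiplies frame $k$ of the wave $(e^{-ik(\Delta+\vartheta)})_k$ by

$$\frac{1-g}{1-ge^{i\vartheta}}\big(1-g^ke^{ik\vartheta}\big).$$

As $L\to\infty$, the numerical range of $T_L$ thus approaches every point of the circle for $g$. Numerical ranges are convex, by the Toeplitz–Hausdorff theorem. We can therefore fix $L$ and a unit window $v$ such that the orthogonal projection of $T_Lv$ onto $\mathbb Cv$ is $\Gamma v$.

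Let $\mu$ be the law of $\varrho^{p/\gamma}v$, where $\varrho$ is the absolute value of a centered Gaussian. Choose its variance small enough for (1). The support of $\mu$ is $\Sigma v$. Write $y$ and $m$ for the complex coordinates of the state and the posterior mean along $v$. The posterior depends on the state only through $y$, and (A.1) gives

$$y_{j+1}=y_j+h_j(\Gamma m_j-y_j). \tag{A.14}$$

**Concentration.** The spiral meets the segment $[0,y]$ at modulus at least $\epsilon_0|y|$, where $\epsilon_0=e^{-2\pi\gamma/\omega}$. Thus $\operatorname{dist}(y,\Sigma)\le(1-\epsilon_0)|y|$, and a nearest point has modulus $\varrho_*\in[\epsilon_0|y|,2|y|]$.

For $|y|\ge1$ and $\epsilon>0$, the event $\varrho\in[\varrho_*,(1+\epsilon)\varrho_*]$ has probability at least $e^{-C_\epsilon|y|^2}$. Use $\mu$ conditioned on this event as a competitor in (A.4). Letting $\sigma\to0$ and then $\epsilon\to0$ shows that the posterior satisfies

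$$\mathbb E|y-x|^2\le\operatorname{dist}(y,\Sigma)^2+o(1)|y|^2\qquad(\sigma\to0), \tag{A.15}$$

uniformly for $|y|\ge1$.

**An invariant tube.** Write $y=e^{pt}(1+iup)$. Consider the tube $|u-u_*|\le\epsilon$, $t\ge t_*$, with $\epsilon$ small and $t_*$ large enough that $|y|\ge1$. By nondegeneracy, $(t,u)$ are coordinates near the tube, and $e^{pt}$ is the unique nearest point to $y$. Compactness, scale invariance and (A.15) give $m=e^{pt}+o(|y|)$ uniformly on the tube.

Write $(\Gamma-1)/p=\alpha_1+i\alpha_2$. In these coordinates, $\dot y=\Gamma e^{pt}-y$ becomes

$$\dot t=\frac{\alpha_1}{1-u\omega},\qquad\dot u=\alpha_2-u-\frac{\gamma\alpha_1u}{1-u\omega}.$$

At $u=u_*$ we have $\dot y=py$, so $\dot t=1$, $\dot u=0$ and $\alpha_1>0$. Moreover,

$$\partial_u\dot u=-1-\gamma\alpha_1/(1-u\omega)^2<-1.$$

For sufficiently small $\sigma_j$ and $h_j$, a step of (A.14) from the tube therefore satisfies

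$$|u_{j+1}-u_*|\le(1-h_j)|u_j-u_*|+\epsilon h_j\le\epsilon,\qquad t_{j+1}\ge t_j+(1-C\epsilon)h_j.$$

Choose $\epsilon$ with $\gamma(1-C\epsilon)>\kappa'$. Then fix $\tau_*$ and $J$ so that these inequalities hold for $\lceil\tau_*N\rceil\le j<N-J$.

**Entry and final steps.** On $[0,\tau_*]$ the RF field is smooth with linear growth, so its flow is a diffeomorphism. Some closed ball of initial noises is therefore carried to states whose coordinate $y$ lies in the interior of the tube. Euler's method converges uniformly on this ball. For those noises and all large $N$,

$$|y_{N-J}|\ge N^{\gamma(1-C\epsilon)}/C.$$

Passing to the limit at each fixed $\tau$ in the tube estimate also shows that the exact flow is unbounded.

In the last $J$ steps, (A.15) gives $|y_j-m_j|\le(1-\epsilon_0/2)|y_j|$. Hence $\operatorname{Re}(\overline{m_j}y_j)\ge0$ and $|m_j|\ge\epsilon_0|y_j|/2$. Taking the real inner product of (A.14) with $m_j$ gives

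$$|y_{j+1}|\ge h_j\operatorname{Re}\Gamma\,|m_j|\ge\frac{\epsilon_0\operatorname{Re}\Gamma}{2J}|y_j|.$$

These steps lose only a constant factor, which proves Theorem 3. ∎

### A.7 Collapse to autoregression

In this subsection, center the coordinates at $Z_F$. Use the uniform law on the ball of radius $\sigma$ about $y$ as a competitor in (A.4). For $\sigma\le1$, the density bound gives

$$\|y-m\|^2\le C\sigma^2\big(1+\log(1/\sigma)+\|y\|^2\big). \tag{A.16}$$

Increase $\Lambda$ so that the gain assumption holds in the maximum norm. Let $\|x\|_*=\max_kw^k|x^{(k)}|_\infty$, with $w>0$ and $w\Lambda\le g_0/4$. Then (4) gives $\|c\|_*\le\frac43\|m\|_*$. The RF field thus has linear growth on each interval $[0,\tau_*]$, so the state at index $\lceil\tau_*N\rceil$ is bounded uniformly in $N$.

An Euler step can be written as

$$Y_{j+1}^{(k)}=(I-h_jG_k)Y_j^{(k)}+h_jG_kF_k(c_j^{(k-1)})+h_j(I-G_k)(m_j-Y_j)^{(k)}.$$

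For $\tau_j\ge\tau_*$ with $\tau_*$ close to one, (A.16) now gives

$$\|Y_{j+1}\|_*\le(1-\tfrac23g_0h_j)\|Y_j\|_*+\tfrac43h_j\|m_j-Y_j\|_*\le(1-\tfrac12g_0h_j)\|Y_j\|_*+h_j\epsilon(\sigma_j),$$

where $\epsilon(\sigma)\to0$ as $\sigma\to0$. For each fixed $\tau_*<1$, the sum of $h_j$ over $\tau_j\ge\tau_*$ diverges with $N$. Letting $N\to\infty$ and then $\tau_*\to1$ proves Proposition 4. ∎

### A.8 Two-sided feedback

Let $\Omega(x)=\frac w{2L}\sum_k|x^{(k)}-F_k(x^{(k-1)})|^2$. This function is convex and satisfies

$$0\le2\Omega(x)\le w\big((1+\Lambda)\|x\|+\varepsilon\big)^2.$$

Comparison with $x=m$ in (7) gives $\|c-m\|^2\le2\Omega(m)$. The corrector therefore lies in a sector, and (A.5) holds with $S=\delta+\delta\|\xi\|+\varepsilon$.

Define $\mathcal E_j=\frac12\|Y_j\|^2-\phi_{\sigma_j}(Y_j)+\Omega(Y_j)$. It is nonnegative, and $\mathcal E_{j_0}\le CS^2$. Put $d_j=c_j-Y_j$. Optimality in (7) gives $\nabla\Omega(c_j)=m_j-c_j$, so convexity yields

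$$\Omega(Y_{j+1})\le\Omega(Y_j)+h_j\big(\Omega(c_j)-\Omega(Y_j)\big)\le\Omega(Y_j)+h_j\langle m_j-c_j,d_j\rangle.$$

By Lemma A.1, the rest of $\mathcal E_j$ increases by at most $h_j\langle Y_j-m_j,d_j\rangle+\frac12h_j^2\|d_j\|^2$. Adding the two estimates gives

$$\mathcal E_{j+1}\le\mathcal E_j-\tfrac12h_j\|d_j\|^2.$$

Hence $\sum_{j=j_0}^{N-2}h_j\|d_j\|^2\le CS^2$. The Cauchy–Schwarz inequality and (A.5) give

$$\|Y_{N-1}\|\le\|Y_{j_0}\|+\sum_{j=j_0}^{N-2}h_j\|d_j\|\le CS\sqrt{\log(2+\delta N)}.$$

The last step costs a constant factor, which proves Theorem 5. ∎
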